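\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PN}{\mathrm{PN}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Four-Layer Discriminators Beat Three-Layer Discriminators\\ with Local or Incoherent Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We split a Gaussian measure on $\R^d$ into two distributions that a four-layer ReLU network of polynomial size and unit path-norm separates with gap $d^{-O(1)}$, whereas a large class of three-layer networks of unit path-norm has gap $\exp(-d^{\Omega(1)})$. These networks may have $d^{\Omega(\log d)}$ first-layer weight vectors and any number of second-layer neurons. Their sparse first-layer weight vectors are arbitrary. The dense ones must be nearly orthogonal, up to low-dimensional clusters and a shared low-rank part. For this class we obtain a superpolynomial $L^2$ separation of depth four from depth three, with Gaussian inputs and a bounded, polynomially Lipschitz target. We also show that three-layer discriminators lose a factor $\exp(d^{\Omega(1)})$ if their first layer stays near a random initialization, even after an arbitrary low-rank update and with the upper layers chosen optimally. The proofs remove a layer by taking differences of high order.
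\end{abstract}

\section{Introduction}\label{sec:intro}

The generator of a Wasserstein GAN \cite{ACB} is corrected only for those errors that its discriminator can detect. Domingo-Enrich \cite{DE} proved that the architecture matters here: some pairs of distributions are far apart for three-layer discriminators and exponentially close for two-layer ones. He also proved a similar gap between two-layer discriminators with learned and with fixed features. Discriminators used in practice are deeper, which leads to our question: \emph{do depth and feature learning still help when the weaker discriminator already has three layers?}

An answer requires a hardness result for three-layer networks, which is a central open problem in the theory of depth separation. The results of \cite{ES,Dan,POWSS} concern two-layer networks. Telgarsky's oscillation count \cite{Tel} gives only polynomial gaps between fixed depths. Vardi and Shamir \cite{VS} showed that, for bounded targets and regular input distributions such as the Gaussian, superpolynomial separations from depth four or more imply lower bounds for threshold circuits. They left depth three open. Safran \cite{Saf} recently separated all adjacent depths, using data at exponential distance from the origin, and separated depths four and three for exact computation on the cube. He identifies an $L^2$ separation of depths four and three in the regular setting as the natural next step. On Boolean inputs, the lower bounds of \cite{KW,LRWW} for depth-three majority and sigmoid networks are about $d^{3/2}$. Superpolynomial bounds are known when the bottom gates have very small fan-in \cite{HG} or are conjunctions \cite{RW}.

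We prove a superpolynomial separation in the regular setting, under a geometric condition on the first layer. Fix $0<\delta<1/2$. Call a weight vector \emph{local} if it has at most $d^{1-\delta}$ nonzero entries. Roughly, a first layer is \emph{admissible} if it has at most $d^{c\log d}$ weight vectors, with $c=c(\delta)>0$, and any two non-local ones are parallel or have cosine at most $d^{-\delta}$ in absolute value. The definition in Section~\ref{sec:framework} also allows clusters and a common low-rank component. Convolutional layers with filters of size at most $d^{1-\delta}$ are admissible, and so are random dense layers and unions of the two. The three-layer networks built in \cite{ES,Dan,DE} have admissible first layers.

\begin{theorem}[Informal]\label{thm:inf1}
There are $\mu_d,\nu_d\in\mathcal P(\R^d)$, whose average is an isotropic Gaussian, and a four-layer network $F$ of polynomial size and path-norm $1$ with $|\E_{\mu_d}F-\E_{\nu_d}F|\ge d^{-O(1)}$. Every three-layer network $G$ with path-norm $1$ and an admissible first layer has $|\E_{\mu_d}G-\E_{\nu_d}G|\le\exp(-d^{\Omega(1)})$.
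\end{theorem}

The first layer of $F$ is itself admissible. The first layer of $G$ may be chosen with full knowledge of the distributions, and may have far more neurons than $F$. Corollary~\ref{cor:L2} gives the corresponding $L^2$ separation. We do not remove the condition on the first layer, so the unrestricted problem of \cite{VS,Saf} remains open.

Our second result concerns feature learning. Three-layer networks with a fixed random first layer are not kernel methods, since their middle layer can learn nonlinear features \cite{NDL}. The kernel bounds of \cite{DM,DE} therefore do not apply to them. We show that they are nevertheless much weaker than fully trained networks.

\begin{theorem}[Informal]\label{thm:inf2}
There are $\mu'_d,\nu'_d\in\mathcal P(\R^d)$ for which a three-layer network of polynomial size and path-norm $1$ has gap $d^{-O(1)}$. Draw up to $d^{c\log d}$ first-layer weight vectors at random. With high probability, every three-layer network of path-norm $1$ on these vectors has gap at most $\exp(-d^{\Omega(1)})$. This persists after any perturbation of relative size $d^{-\delta}/4$ and any update of rank $d^{\Omega(1)}$.
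\end{theorem}

The main step is a dichotomy. After Fourier expansion, a second-layer neuron becomes a product $a(x)=\prod_j\varphi_j(\langle\theta_j,x\rangle)$ of functions of modulus one. Take a multiplicative difference of $a$, of order about $\log d$, along small Gaussian steps. Suppose that the $\theta_j$ are nearly orthogonal. If the total fluctuation of the differenced factors is small, we show that the difference is close to a combination of functions of few linear forms. Such a combination cannot detect a parity of many signs. If the total fluctuation is large, we shrink the steps until it is moderate, and deduce that noise averages $a$ to almost zero. Our target is designed so that its differences are parities.

Several ingredients are borrowed. The use of repeated Cauchy--Schwarz against depth-three circuits comes from \cite{BNS,HG}. The inner parities that defeat local neurons come from Razborov and Wigderson \cite{RW}, and our target is a continuous relative of their function. A parity of signs is the hard function in \cite{DE}. Splitting products according to their total variance is familiar from pseudorandomness \cite{GKM}. Integrals of products of a fixed number of ridge functions are studied in \cite{CLTT}. To our knowledge, the treatment of dense neurons that greatly outnumber the dimension (Propositions~\ref{prop:odd} and~\ref{prop:core}) is new.

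\section{Framework}\label{sec:framework}

\paragraph{Notation.} The constant $\delta\in(0,1/2)$ is fixed, and all statements are for $d$ large enough in terms of $\delta$. We set
\[
k=\lfloor \delta\log_2(d)/70\rfloor,\qquad K=2^k,\qquad M=K^k .
\]
Thus $K^{70}\le d^\delta<(2K)^{70}$ and $M=d^{\Theta(\log d)}$. We have not optimized the exponents. The letter $C$ denotes absolute constants, and $\sigma(t)=\max\{t,0\}$. A \emph{phase} is a measurable function with values in the complex unit circle.

\paragraph{Neural networks and path-norms.} A two-layer network and its path-norm are
\[
g(x)=\sum_j a_j\sigma(\langle\theta_j,x\rangle-b_j)+a_0,\qquad \PN(g)=\sum_j|a_j|\,\|(\theta_j,b_j)\|_2+|a_0| .
\]
A network with one more layer is $F=\sum_i w_i\sigma(g_i)+w_0$, with $\PN(F)=\sum_i|w_i|\PN(g_i)+|w_0|$. This defines three-layer and four-layer networks, and agrees with the path-norm with bias of \cite{DE}. At fixed depth, polynomial widths and weights give a polynomial path-norm.

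\paragraph{Admissible first layers.} A set $\Theta\subset\R^d$ with $|\Theta|\le M$ is \emph{incoherent} if there are nonzero subspaces $E_0,E_1,\dots,E_m$, with $m\le M$ and orthogonal projections $P_j$, such that
\begin{equation}\label{eq:inc}
\dim E_j\le K\quad(0\le j\le m),\qquad \|P_iP_j\|\le d^{-\delta}\quad(1\le i<j\le m),
\end{equation}
and every $\theta\in\Theta$ equals $v+w$, where $v\in E_0$, $\|v\|\le d\|\theta\|$, and $w\in E_j$ for some $j\ge1$. The position of $E_0$ is unconstrained. A set $\Theta$ with $|\Theta|\le M$ is \emph{admissible} if its non-local vectors form an incoherent set.

\paragraph{Integral probability metrics.} For a function class $\mathcal F$, let $d_{\mathcal F}(\mu,\nu)=\sup_{F\in\mathcal F}|\E_\mu F-\E_\nu F|$. We use the classes $\mathcal F_{4L}$ and $\mathcal F_{3L}$ of four-layer and three-layer networks of path-norm at most $1$. The subclass $\mathcal F_{3L}(\Theta)$ consists of the networks whose first-layer weight vectors lie in $\Theta$. A vector of $\Theta$ may be used with any number of biases, and the second layer may have any width.

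\paragraph{Box norms.} Let $\Phi$ be a phase depending on independent random variables $\xi_1,\dots,\xi_k$, and let $\xi_i^+,\xi_i^-$ be independent copies of them. For $\eps\in\{\pm1\}^k$ write $[\eps]=\eps_1\cdots\eps_k$. The quantity
\[
\|\Phi\|_\square^K=\E\prod_{\eps}\Phi(\xi_1^{\eps_1},\dots,\xi_k^{\eps_k})^{[\eps]}
\]
is nonnegative. If $W_i$ is bounded and does not depend on $\xi_i$, then $k$ applications of Cauchy--Schwarz give the standard inequality \cite[Appendix B]{GT}
\begin{equation}\label{eq:box}
\Big|\E\,\Phi\prod_{i=1}^kW_i\Big|\le\|\Phi\|_\square\prod_{i=1}^k\|W_i\|_\infty .
\end{equation}

\section{Separation between four-layer and three-layer discriminators}\label{sec:depth}

\paragraph{The pair $(\mu_d,\nu_d)$.} Put
\[
n=K^8,\qquad s=K^{58},\qquad s'=\lfloor d/(2nk)\rfloor\ge d/K^9,\qquad r=d^{-3},\qquad p=K^9r .
\]
Number the coordinates from $0$. Among those larger than $n$, choose disjoint blocks $B_l$ of size $s$ and $C_{l,i}$ of size $s'$, for $1\le l\le n$ and $1\le i\le k$. They fit because $d\ge K^{70}$. Let $B_0=\{0\}$. From each coordinate in use we read one bit:
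\[
\beta_c(t)=\begin{cases}
\mathbf 1\{\lfloor t/p\rfloor\equiv0 \bmod K\} & \text{if }1\le c\le n,\\
\mathbf 1\{t<0\} & \text{if } c\text{ is in some }B_l,\\
\lfloor dt\rfloor \bmod 2 & \text{if } c\text{ is in some }C_{l,i}.
\end{cases}
\]
Write $z_0=1$, $z_l=\beta_l(x_l)$ for $l\geq 1$, $b_l=\sum_{c\in B_l}\beta_c(x_c)$ and $y_{l,i}=\sum_{c\in C_{l,i}}\beta_c(x_c)$. Define
\[
f(x)=(-1)^{\,b_0+\sum_{l=1}^n z_lb_l\,y_{l,1}\cdots y_{l,k}},\qquad
f_A(x)=(-1)^{\sum_{l\in A}z_lb_l}\quad\text{for }A\subseteq\{0,\dots,n\}.
\]
Let $X\sim\mathcal N(0,\mathrm{Id})$ and $U\sim\mathcal N(0,r^2\mathrm{Id})$ be independent. We take $\mu_d$ and $\nu_d$ to be the laws of $X+U$ given $f(X)=1$ and given $f(X)=-1$. The term $b_0$ makes these events equally likely. Hence $(\mu_d+\nu_d)/2=\mathcal N(0,(1+r^2)\mathrm{Id})$ and
\[
\E_{\mu_d}F-\E_{\nu_d}F=2\langle f,F\rangle,\qquad\text{where}\quad\langle f,F\rangle:=\E[f(X)F(X+U)].
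\]

\subsection{Upper bound for three-layer discriminators}

\paragraph{From neurons to phases.} The following lemma, proved in Appendix~\ref{app:ipm}, disposes of the two upper layers.

\begin{lemma}\label{lem:phase}
Let $\mu,\nu$ be built as above from any $\pm1$-valued function $f$ with $\E f(X)=0$. Suppose that $|\langle f,e^{\ii\xi g}\rangle|\le8e^{-K}$ for all $0<\xi\le e^K$ and all two-layer networks $g$ with weight vectors in $\Theta$ and $\PN(g)\le1$. Then $d_{\mathcal F_{3L}(\Theta)}(\mu,\nu)\le e^{-K/3}$.
\end{lemma}

\paragraph{Three facts about Gaussian space.} The next three statements are proved in Appendix~\ref{app:depth}. The first lets us take differences although the Gaussian measure is not translation invariant.

\begin{lemma}\label{lem:box}
Let $X,h_1,\dots,h_k,u_1,\dots,u_k$ be independent random vectors in $\R^d$, with $X$ standard Gaussian. Suppose that the $h_i$ have nonnegative entries and that $\sum_i\sup (h_i)_c\le1/d$ for every coordinate $c$. Using independent copies, write $h^\eps=\sum_ih_i^{\eps_i}$ and $u^\eps=\sum_iu_i^{\eps_i}$. Every phase $\Phi$ on $\R^d\times\R^d$ satisfies
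\[
\Big|\E\,\Phi\Big(X,\sum_iu_i\Big)\Big|^K\le4^K\,\E\prod_\eps\Phi(X+h^\eps,u^\eps)^{[\eps]}.
\]
\end{lemma}

The second says that a parity of signs is invisible to a few linear measurements.

\begin{lemma}\label{lem:parity}
Let $X$ be standard Gaussian in $\R^s$, and suppose that $2N$ divides $s$. If $J$ is a bounded measurable function of $N$ linear forms, then $|\E[J(X)\prod_c\operatorname{sign}(X_c)]|\le2^{-s/(4N)}\|J\|_\infty$.
\end{lemma}

The third says that certain sums over incoherent subspaces behave like sums of independent variables. Let $E_1,\dots,E_m$ satisfy \eqref{eq:inc}, with $m\le M$. Let $Z=(Z_0,\dots,Z_k)$ consist of independent standard Gaussian vectors in $\R^d$, and put $Y_j=(P_jZ_0,\dots,P_jZ_k)$. Call a function of $Y_j$ \emph{$k$-odd} if it changes sign whenever one of $P_jZ_1,\dots,P_jZ_k$ is negated. Finally, let
\[
D=K^{28},\qquad T(S)=\sum_{q<D}\frac{(\ii S)^q}{q!}.
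\]

\begin{proposition}\label{prop:odd}
Let $\alpha_j$ be a $k$-odd function of $Y_j$ with values in $[-\pi,\pi]$. Put $S=\sum_j\alpha_j$ and $V=\sum_j\E\alpha_j^2$, and suppose that $V\le K^6$. Then:
\begin{enumerate}
\item[(a)] $\|e^{\ii S}-T(S)\|_{L^2}\le3^{-D}$;
\item[(b)] if $\E\cos\alpha_j\ge0$ for all $j$, then $|\E e^{\ii S}|\le e^{1-V/6}+2\cdot3^{-D}$.
\end{enumerate}
\end{proposition}

Oddness is what allows $m$ to exceed $d$. It makes $\alpha_j$ orthogonal to all polynomials of degree less than $k$, so that correlations between the subspaces enter only through a power of order $k$.

\paragraph{The dichotomy.} We can now bound the correlation of $f_A$ with a product over incoherent subspaces. There is no bound on how fast the factors may oscillate.

\begin{proposition}\label{prop:core}
Let $a(x)=e^{\ii\langle v,x\rangle}\prod_{j=1}^m\varphi_j(P_jx)$, where $v\in\R^d$, the $\varphi_j$ are continuous phases, $m\le M$, and $E_1,\dots,E_m$ satisfy \eqref{eq:inc}. If $|A|>K^6$, then $|\langle f_A,a\rangle|\le8e^{-K^4}$.
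\end{proposition}

\begin{proof}
For $0\le t\le t_*:=r/\sqrt k$, consider the random cube with vertices
\[
Z_t^\eps=(1+r^2-kt^2/2)^{1/2}Z_0+\frac t{\sqrt2}\sum_{i=1}^k\eps_iZ_i,
\qquad\text{and let}\qquad
\psi_{j,t}=\prod_\eps\varphi_j(P_jZ_t^\eps)^{[\eps]}.
\]
The phase $\psi_{j,t}$ is a function of $Y_j$, and negating $P_jZ_i$ for some $i\ge1$ conjugates it. Let $\alpha_{j,t}\in(-\pi,\pi)$ be its argument where $\psi_{j,t}\ne-1$. Where $\psi_{j,t}=-1$, put $\alpha_{j,t}=\pi\prod_{i\ge1}\operatorname{sign}\langle w_j,Z_i\rangle$, for a fixed nonzero $w_j\in E_j$. Then $\alpha_{j,t}$ is $k$-odd. With $S_t=\sum_j\alpha_{j,t}$ we have, almost surely,
\[
\prod_\eps a(Z_t^\eps)^{[\eps]}=e^{\ii S_t},
\]
because the linear phase cancels. The squared argument is a continuous function on the circle. Therefore $V(t)=\sum_j\E\alpha_{j,t}^2$ is continuous in $t$, and $V(0)=0$.

\emph{Case 1: $V(t_*)\ge K^6$.} Choose $t\le t_*$ with $V(t)=K^6$. Write $U=U_0+u_1+\dots+u_k$ with independent summands, where $u_i\sim\mathcal N(0,t^2\mathrm{Id})$ and $U_0\sim\mathcal N(0,(r^2-kt^2)\mathrm{Id})$. Passing to the half-sums and half-differences of $u_i^+$ and $u_i^-$ shows that $(X+U_0+u^\eps)_\eps$ has the law of $(Z_t^\eps)_\eps$. Apply \eqref{eq:box} in $u_1,\dots,u_k$ for fixed $X$ and $U_0$, and then Jensen's inequality. This gives
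\[
|\langle f_A,a\rangle|^K\le\E e^{\ii S_t}.
\]
In the same way, $\E\psi_{j,t}$ is an average of $K$-th powers of box norms, so $\E\cos\alpha_{j,t}\ge0$. Proposition~\ref{prop:odd}(b) bounds the right side by $e^{-K^5}$, which suffices.

\emph{Case 2: $V(t_*)<K^6$.} Fix $A_0\subseteq A\setminus\{0\}$ of size $K^6$. With independent uniform bits $\zeta_{l,i}$ and the standard basis vectors $\mathbf e_l$, let
\[
h_i=2^{i-1}p\sum_{l\in A_0}\zeta_{l,i}\mathbf e_l,\qquad u_i\sim\mathcal N(0,t_*^2\,\mathrm{Id}).
\]
Since $Kp\le1/d$, Lemma~\ref{lem:box} applies to $\Phi(x,u)=f_A(x)a(x+u)$.

Let $A'$ be the set of $l\in A_0$ such that $\zeta_{l,i}^+\ne\zeta_{l,i}^-$ for every $i$. If $l\in A'$, the integers $(h^\eps)_l/p$ run once through $0,\dots,K-1$, so $z_l$ equals $1$ at exactly one of the points $X+h^\eps$. For every other $l\in A$, the values of $z_l$ at these points come in equal pairs. The shifts do not affect $b_l$. Consequently
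\begin{equation}\label{eq:afterbox}
|\langle f_A,a\rangle|^K\le4^K\,\E\Big[\chi(X)\prod_\eps a(X+h^\eps+u^\eps)^{[\eps]}\Big],\qquad \chi=\prod_{l\in A'}(-1)^{b_l}.
\end{equation}
The set $A'$ is empty with probability $(1-1/K)^{K^6}\le e^{-K^5}$. Fix bits $\zeta^\pm_{l,i}$ for which it is nonempty.

We have $X+h^\eps+u^\eps=\tilde Z_{t_*}^\eps$, where
\[
\tilde Z_0=\frac{X+\frac12\sum_i(h_i^++h_i^-+u_i^++u_i^-)}{(1+r^2/2)^{1/2}},\qquad
\tilde Z_i=\frac{h_i^+-h_i^-+u_i^+-u_i^-}{\sqrt2\,t_*}.
\]
The vector $\tilde Z$ is Gaussian with identity covariance. Its mean has squared norm at most
\[
1+\sum_{i=1}^k\frac{K^64^{i-1}p^2}{2t_*^2}\le1+kK^{26}\le K^{27}.
\]
Its density with respect to the law of $Z$ therefore has $L^2$ norm at most $\exp(K^{27}/2)$. The product over $\eps$ in \eqref{eq:afterbox} equals $e^{\ii\tilde S}$, where $\tilde S=S_{t_*}(\tilde Z)$. By Cauchy--Schwarz and Proposition~\ref{prop:odd}(a),
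\[
\E|e^{\ii\tilde S}-T(\tilde S)|\le \exp(K^{27}/2)\,3^{-D}\le2^{-D}.
\]

Expand $T(\tilde S)$ into products of fewer than $D$ of the functions $\alpha_{j,t_*}(\tilde Z)$. Pick $l\in A'$, and condition on all $u_i^\pm$ and on the coordinates of $X$ outside $B_l$. Each product is then a function of at most $DK=K^{29}$ linear forms in the remaining $s=K^{58}$ coordinates. Up to sign, $\chi$ is the product of the signs of those coordinates. Lemma~\ref{lem:parity} gives
\[
|\E[\chi(X)T(\tilde S)]|\le2^{-K^{29}/4}\sum_{q<D}\frac{(\pi M)^q}{q!}\le2^{-D},
\]
since $\log_2M=k^2=o(K)$. The expectation in \eqref{eq:afterbox} is thus at most $e^{-K^5}+2\cdot2^{-D}\le2e^{-K^5}$. Taking $K$-th roots finishes the proof.
\end{proof}

This bound is small enough to survive a discretization of the common subspace $E_0$. Appendix~\ref{app:depth} deduces the following.

\begin{proposition}\label{prop:lowrank}
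Let $E_0,\dots,E_m$ satisfy \eqref{eq:inc}, with $m\le M$. Let $H(y,x)=\sum_{j=1}^mH_j(y,P_jx)$ for $y\in E_0$, where the $H_j$ are real and continuous. Suppose that $H$ is $e^{2K}$-Lipschitz in $y$, and put $a(x)=e^{\ii H(P_0x,x)}$. If $|A|>K^6$, then $|\langle f_A,a\rangle|\le e^{-K^2}$.
\end{proposition}

To apply it, let $g$ be a two-layer network with $\PN(g)\le1$ and an incoherent set of weight vectors. Splitting each vector as $\theta=v+w$ and grouping the neurons by subspace, we obtain
\begin{equation}\label{eq:split}
\xi g(x)=H(P_0x,x),\quad\text{with $H$ of the above form and $\xi d$-Lipschitz in }y.
\end{equation}

\paragraph{Removing the local neurons.} A preliminary round of differences cancels the local neurons and turns $f$ into some $f_A$.

\begin{theorem}\label{thm:upper}
For every admissible $\Theta$, we have $d_{\mathcal F_{3L}(\Theta)}(\mu_d,\nu_d)\le e^{-K/3}$.
\end{theorem}

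\begin{proof}
Choose a coordinate $c(l,i)$ in each block $C_{l,i}$, uniformly and independently, and let $I_i=\{c(l,i):1\le l\le n\}$. The support of a local vector meets $I_i$ with probability at most $d^{1-\delta}/s'\le K^{-61}$, independently for different $i$. Since $MK^{-61k}<1$, we can fix a choice such that every local vector of $\Theta$ vanishes on at least one $I_i$.

Let $g$ and $\xi$ be as in Lemma~\ref{lem:phase}, and let $a=e^{\ii\xi g}$. Put $h_i=d^{-1}\sum_l\zeta_{l,i}\mathbf e_{c(l,i)}$, with independent uniform bits $\zeta_{l,i}$. For fixed $U$, apply Lemma~\ref{lem:box} to $x\mapsto f(x)a(x+U)$, with $u_i=0$. Averaging over $U$ by Jensen's inequality gives
\[
|\langle f,a\rangle|^K\le4^K\,\E\Big[\prod_\eps f(X+h^\eps)\cdot\prod_\eps a(X+U+h^\eps)^{[\eps]}\Big].
\]
Modulo $2$, the shift $h_i$ adds $\zeta_{l,i}$ to $y_{l,i}$, and
\[
\sum_\eps\prod_i(y_{l,i}+\zeta_{l,i}^{\eps_i})\equiv\prod_i(\zeta_{l,i}^++\zeta_{l,i}^-).
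\]
So the first product equals $f_A(X)$, where $A$ is the set of $l\ge1$ with $\zeta_{l,i}^+\ne\zeta_{l,i}^-$ for all $i$. The size of $A$ is binomial with mean $K^7$. It exceeds $K^6$ except with probability at most $e^{-K^7/8}$.

In the second product, every local neuron cancels, because it does not depend on one of the signs $\eps_i$. By \eqref{eq:split}, what remains is $e^{\ii H'(P_0x,x)}$ at $x=X+U$, where
\[
H'(y,x)=\sum_\eps[\eps]\,H(y+P_0h^\eps,x+h^\eps).
\]
This function has the form required in Proposition~\ref{prop:lowrank}, and its Lipschitz constant in $y$ is at most $Kde^K\le e^{2K}$. Hence $|\langle f,a\rangle|^K\le4^K\cdot2e^{-K^2}$, so $|\langle f,a\rangle|\le8e^{-K}$. Lemma~\ref{lem:phase} concludes the proof.
\end{proof}

\subsection{Lower bound for four-layer discriminators}

\paragraph{Reading the bits.} Let $\tilde\beta_c:\R\to[0,1]$ be piecewise linear and $(1/r)$-Lipschitz, with $O(d^4)$ breakpoints, and equal to $\beta_c$ at the points of $[-d,d]$ farther than $r$ from its jumps. Let $\mathcal G$ be the event that $|X_c+U_c|\le d$ and $\tilde\beta_c(X_c+U_c)=\beta_c(X_c)$ for every coordinate in use.

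For $0<\lambda\le1$, a standard Gaussian variable lies within $t$ of $\lambda\mathbb Z$ with probability $O(t/\lambda)$. The jumps of $\beta_c$ lie in $p\mathbb Z$ for $1\le c\le n$, and in $d^{-1}\mathbb Z$ otherwise. Taking $t=r+|U_c|$ and summing over the coordinates,
\begin{equation}\label{eq:good}
1-\mathbb P(\mathcal G)=O(nr/p+d^2r+de^{-d^2/4})=O(1/K).
\end{equation}

\paragraph{Construction of the discriminator.} The first hidden layer computes the functions $\tilde\beta_c$, and hence, on $\mathcal G$, the integers $z_l,b_l,y_{l,i}$. Let $\Lambda$ be the piecewise linear function with $\Lambda(j)=(-1)^j$ for $j=0,\dots,d$, constant outside $[0,d]$. For nonnegative integers $t_1,\dots,t_{k+2}$ with sum at most $d$,
\[
(t_1\cdots t_{k+2})\bmod2=\prod_i\frac{1-(-1)^{t_i}}2=\frac1{4K}\sum_{J\subseteq\{1,\dots,k+2\}}(-1)^{|J|}\Lambda\Big(\sum_{i\in J}t_i\Big).
\]
The second hidden layer uses this identity to compute each $z_lb_ly_{l,1}\cdots y_{l,k}$ modulo $2$, and it copies $b_0$. The third applies $\Lambda$ to the sum of these $n+1$ bits.

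The resulting four-layer network $F$ takes values in $[-1,1]$ and satisfies $F(X+U)=f(X)$ on $\mathcal G$. Its widths and weights are at most $d^C$, and each first-layer neuron reads one coordinate. By \eqref{eq:good}, $2\langle f,F\rangle\ge1$. Dividing $F$ by its path-norm and using Theorem~\ref{thm:upper} gives the formal version of Theorem~\ref{thm:inf1}.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $\delta\in(0,1/2)$ and all large $d$,
\[
d_{\mathcal F_{4L}}(\mu_d,\nu_d)\ge d^{-C},\qquad
\sup_{\Theta\ \mathrm{admissible}}d_{\mathcal F_{3L}(\Theta)}(\mu_d,\nu_d)\le\exp(-d^{\delta/70}/6).
\]
\end{theorem}

\begin{corollary}\label{cor:L2}
Let $\gamma=\mathcal N(0,(1+r^2)\mathrm{Id})$, and let $F:\R^d\to[-1,1]$ be the network above, so that $\|F\|_{L^2(\gamma)}=1-o(1)$. Every three-layer network $G$ with an admissible first layer and $\PN(G)\le e^{K/4}$ satisfies $\|G-F\|_{L^2(\gamma)}\ge1-o(1)$.
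\end{corollary}

\begin{proof}
By Theorem~\ref{thm:upper}, $\E(G(X+U)-f(X))^2\ge1-2\langle f,G\rangle\ge1-e^{-K/12}$. By \eqref{eq:good}, $\E(F(X+U)-f(X))^2=O(1/K)$. Apply the triangle inequality.
\end{proof}

Such a network is thus asymptotically no better than the zero function. Rescaling the input gives the same statement for the standard Gaussian.

\section{Separation between learned and lazy first layers}\label{sec:lazy}

\paragraph{The pair $(\mu_d',\nu_d')$.} Let $f'=f_{\{0,\dots,n\}}$, and let $\mu_d'$ and $\nu_d'$ be the laws of $X+U$ given $f'(X)=1$ and given $f'(X)=-1$.

\paragraph{Upper bound for lazy first layers.} Proposition~\ref{prop:lowrank}, equation \eqref{eq:split} and Lemma~\ref{lem:phase} show that
\begin{equation}\label{eq:lazy}
d_{\mathcal F_{3L}(\Theta)}(\mu_d',\nu_d')\le e^{-K/3}\qquad\text{for every incoherent }\Theta.
\end{equation}
Let $w_1,\dots,w_m$ be independent and uniform on the unit sphere, with $m\le M$. Call $\Theta=\{w_j+\Delta_j+v_j\}_{j\le m}$ a \emph{lazy update} if $\|\Delta_j\|\le d^{-\delta}/4$ for all $j$ and the vectors $v_j$, of any length, span a space of dimension at most $K/3$. The update may depend on the $w_j$ and on the data.

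\begin{lemma}\label{lem:lazy}
With probability at least $1-m^2\exp(-d^{1-2\delta}/32)$, every lazy update is incoherent.
\end{lemma}

\paragraph{Lower bound for learned first layers.} A first layer with correlated directions can multiply bits.

\begin{lemma}\label{lem:junta}
Let $2\le q\le k+2$, and let $Q(x)$ be a sum of at most $d^q$ products, each of at most $q$ bits $\beta_c(x_c)$. There is a three-layer network $G:\R^d\to[-1,1]$, with widths and weights $d^{O(q^2)}$, such that $|G(X+U)-(-1)^{Q(X)}|\le1/4$ on $\mathcal G$. Each of its first-layer neurons reads at most $q$ coordinates.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lazy}. The exponent in $f'$ satisfies the hypothesis of Lemma~\ref{lem:junta} with $q=2$, and then $2\langle f',G\rangle\ge1$ by \eqref{eq:good}. Together with \eqref{eq:lazy}, this proves the formal version of Theorem~\ref{thm:inf2}.

\begin{theorem}\label{thm:lazy}
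We have $d_{\mathcal F_{3L}}(\mu_d',\nu_d')\ge d^{-C}$, witnessed by a network of polynomial size. With probability at least $1-m^2\exp(-d^{1-2\delta}/32)$ over $w_1,\dots,w_m$, every lazy update $\Theta$ satisfies
\[
d_{\mathcal F_{3L}(\Theta)}(\mu_d',\nu_d')\le\exp(-d^{\delta/70}/6).
\]
\end{theorem}

\section{Discussion}\label{sec:discussion}

\paragraph{What is left of the unrestricted problem?} Our bounds hold for each second-layer neuron separately, so different second-layer neurons may use different admissible sets. A three-layer discriminator of polynomial size for $(\mu_d,\nu_d)$ would therefore need a second-layer neuron fed by many dense and correlated features. We expect that no such discriminator exists, but we have not proved this. For correlated directions the functions $\alpha_j$ can cancel one another, and then a large value of $V$ says nothing about $\E e^{\ii S}$.

\paragraph{Why does the distribution of the data matter?} Suppose that the data lie in $\R^{d/2}\times\{0\}$. Then any first layer of width at most $M$ can be made incoherent by appending long, nearly orthogonal vectors in the unused coordinates. This does not change the network on the data. In particular, on padded Boolean inputs our condition is no restriction, and one faces the circuit problems studied in \cite{KW,LRWW}. Our proof uses noise in every direction, and Case 1 of Proposition~\ref{prop:core} uses it at arbitrarily small scales.

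\paragraph{Could the first layer be exponentially wide?} Not for the pair $(\mu_d,\nu_d)$. Lemma~\ref{lem:junta} with $q=k+2$ gives a three-layer discriminator for it with local neurons, constant gap, and quasi-polynomial width and path-norm.

\paragraph{How much depends on the ReLU?} Proposition~\ref{prop:core} allows arbitrary continuous features on each subspace. The cancellation in Theorem~\ref{thm:upper} works for arbitrary functions of $d^{1-\delta}$ coordinates, including deep subnetworks with receptive fields of that size. The activation of the second layer enters only in Lemma~\ref{lem:phase}.

\appendix

\section{IPM derivations}\label{app:ipm}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Constants have zero gap and $\sigma$ is positively homogeneous. The IPM is therefore at most $2\sup_g|\langle f,\sigma(g)\rangle|$, over the networks $g$ in the statement. They satisfy $|g(x)|^2\le1+\|x\|^2$, so $\E g(X+U)^2\le2d$. Let $\eta=(8e^{-K})^{1/2}$. From $|\sin t-t|\le t^2/2$ we get
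\[
|\langle f,g\rangle|\le\eta^{-1}|\langle f,\sin(\eta g)\rangle|+\eta d\le\eta(d+1).
\]
Next, $|t|=\frac2\pi\int_0^\infty(1-\cos\xi t)\,\xi^{-2}\,d\xi$. The quantity $|\langle f,1-\cos(\xi g)\rangle|$ is at most $\xi^2d$. Since $\E f(X)=0$, it is also at most $\eta^2$ for $\xi\le e^K$, and at most $1$ for all $\xi$. Splitting the integral at $\eta$ and $e^K$ gives
\[
|\langle f,|g|\rangle|\le\eta d+\eta+e^{-K}.
\]
As $2\sigma(g)=g+|g|$, the IPM is $O(de^{-K/2})$, which is at most $e^{-K/3}$.
\end{proof}

\section{Proofs of Section~\ref{sec:depth}}\label{app:depth}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
Let $h=\sum_ih_i$ and $u=\sum_iu_i$. By a change of variables,
\[
\E\,\Phi(X,u)=\E\Big[\Phi(X+h,u)\prod_ie^{-\langle X,h_i\rangle}\prod_{i,i'}e^{-\langle h_i,h_{i'}\rangle/2}\Big].
\]
Fix $X$ and take $\xi_i=(h_i,u_i)$. Each exponential factor depends on at most two of the $k\ge3$ variables $\xi_i$. By the assumptions on the $h_i$, the product of the suprema of these factors is at most $e^{\|X\|_1/d}$. Thus \eqref{eq:box} gives
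\[
|\E\,\Phi(X,u)|\le\E_X\big[e^{\|X\|_1/d}\,\|\Phi(X+h,u)\|_\square\big].
\]
By convexity, $\E e^{2\|X\|_1/d}\le\E e^{2|X_0|}\le2e^2<16$. Apply Cauchy--Schwarz in $X$, and bound the $L^2$ norm of the box norm by its $L^K$ norm.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
Split the coordinates into $s/(2N)$ groups of size $2N$. In each group, project onto the span of the restrictions of the $N$ forms. The function $J$ depends only on these projections, and different groups are independent. It therefore suffices to prove the following. If $X$ is standard Gaussian in $\R^{2N}$, $\Pi$ is an orthogonal projection of rank at most $N$, and $\chi=\prod_c\operatorname{sign}(X_c)$, then $H=\E[\chi\mid\Pi X]$ satisfies $\|H\|_2\le2^{-1/2}$.

Since $\operatorname{tr}\Pi\le N$, there is a coordinate $c$ for which $v=\Pi\mathbf e_c$ has $\|v\|^2\le1/2$. Let $R$ be the reflection in this coordinate. The vectors $\Pi X$ and $\Pi RX$ are standard Gaussian in the range of $\Pi$. Their cross-covariance $\mathrm{Id}-2vv^\top$ lies between $0$ and $\mathrm{Id}$. They can thus be realized as a common Gaussian vector plus two independent, identically distributed ones. It follows that $\E[H\cdot(H\circ R)]\ge0$. Since $\chi\circ R=-\chi$,
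\[
\|H\|_2^2=\E[\chi H]=\tfrac12\E[\chi\,(H-H\circ R)]\le\tfrac12\|H-H\circ R\|_2\le2^{-1/2}\|H\|_2.\qedhere
\]
\end{proof}

Proposition~\ref{prop:odd} rests on a decoupling inequality for the vectors $Y_j$.

\begin{lemma}\label{lem:decouple}
Let $J\subseteq\{1,\dots,m\}$ have size at most $2D$. For $j\in J$, let $F_j$ be a bounded complex function of $Y_j$ that is orthogonal to all polynomials in $Y_j$ of degree less than $q_j$. Then
\[
\Big|\E\prod_{j\in J}F_j\Big|\le\prod_{j\in J}4K^{-2q_j}\Big(\E|F_j|+\frac{\|F_j\|_\infty}M\Big).
\]
\end{lemma}

\begin{proof}
In orthonormal coordinates, each $Y_j$ is standard Gaussian of dimension at most $\ell=(k+1)K$. By \eqref{eq:inc}, their joint covariance is $\mathrm{Id}+\Gamma$ with $\|\Gamma\|\le2Dd^{-\delta}\le K^{-6}$. Let $\gamma$ denote the standard Gaussian measure. For complex $z$ with $|z|\le K^4$, define
\[
L_z(y)=\det(\mathrm{Id}+z\Gamma)^{-1/2}\exp\Big(-\tfrac12y^\top\big((\mathrm{Id}+z\Gamma)^{-1}-\mathrm{Id}\big)y\Big),
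\qquad
\Psi(z)=\int L_z\prod_{j\in J}F_j(y_j)\,d\gamma .
\]
We use the branch with $L_0=1$. The expectation to be bounded is $\Psi(1)$.

Put $\eta=K^{-2}$. Since $\|z\Gamma\|\le\eta$,
\[
|L_z(y)|\le(1-\eta)^{-\ell|J|/2}e^{\eta\|y\|^2}\le\prod_{j\in J}e^{1/4+\eta\|y_j\|^2}.
\]
In particular, $\Psi$ is holomorphic in the open disc and continuous on its closure. If $\|y_j\|^2\le K^2$, then $e^{\eta\|y_j\|^2}\le e$. Otherwise, $e^{\eta\|y_j\|^2}\le e^{1-K^2/4}e^{\|y_j\|^2/4}$. Also $\int e^{\|y_j\|^2/4}d\gamma\le2^{\ell/2}\le e^{K^2/4}/M$. As $e^{5/4}<4$, we obtain
\[
|\Psi(z)|\le\prod_{j\in J}4\big(\E|F_j|+\|F_j\|_\infty/M\big)\qquad(|z|\le K^4).
\]

The coefficient of $z^t$ in $L_z(y)$ is a polynomial in $y$ of degree at most $2t$. Under the product measure $\gamma$, the function $\prod_jF_j$ is orthogonal to every monomial of degree less than $\sum_jq_j$. So $\Psi$ vanishes at $0$ to order at least $\frac12\sum_jq_j$. The Schwarz lemma now gains the factor $K^{-2\sum_jq_j}$ at $z=1$.
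\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:odd}]
Let $V_j=\E\alpha_j^2$ and $\kappa_j(z)=\E e^{z\alpha_j}=\E\cosh(z\alpha_j)$. Consider the entire function
\[
\Xi(z)=\sum_{|J|\le2D}\ \prod_{j\notin J}\kappa_j(z)\cdot\E\prod_{j\in J}\big(e^{z\alpha_j}-\kappa_j(z)\big).
\]
Summing over all subsets $J$ would give $\E e^{zS}$. The term indexed by $J$ vanishes at $0$ to order at least $|J|$. Hence the $q$-th Taylor coefficient of $\Xi$ is $\E S^q/q!$ for every $q\le2D$.

Let $|z|\le8$, and write
\[
e^{z\alpha_j}-\kappa_j(z)=\sinh(z\alpha_j)+\big(\cosh(z\alpha_j)-\kappa_j(z)\big).
\]
Both terms are bounded by $C$. The first is $k$-odd. It is therefore orthogonal to every monomial of degree less than $k$, since such a monomial omits one of $P_jZ_1,\dots,P_jZ_k$. The second has mean zero and $L^1$ norm at most $CV_j$. Expanding the product over $J$ and applying Lemma~\ref{lem:decouple} to each term gives
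\begin{equation}\label{eq:Xi}
|\Xi(z)|\le\prod_{j=1}^m\big(|\kappa_j(z)|+\lambda_j\big),\qquad\lambda_j=C\big(K^{-2k}+K^{-2}(V_j+1/M)\big).
\end{equation}
Because $m\le M=K^k$, we have $\sum_j\lambda_j\le1+V/30$. Also $|\kappa_j(z)|\le1+CV_j$. So $|\Xi(z)|\le e^{C(V+1)}$ for $|z|\le8$, and by Cauchy's estimate the $q$-th Taylor coefficient of $\Xi$ has modulus at most $8^{-q}e^{C(V+1)}$.

For (a), Taylor's theorem gives $|e^{\ii S}-T(S)|\le|S|^D/D!$. Hence
\[
\E|e^{\ii S}-T(S)|^2\le\binom{2D}D\frac{\E S^{2D}}{(2D)!}\le16^{-D}e^{C(V+1)}\le9^{-D}.
\]

For (b), $\E T(S)$ is the sum of the first $D$ terms of the Taylor series of $\Xi$ at $z=\ii$. It differs from $\Xi(\ii)$ by at most $\sum_{q\ge D}8^{-q}e^{C(V+1)}\le3^{-D}$. Since $\cos t\le1-t^2/5$ on $[-\pi,\pi]$, the hypothesis gives $0\le\kappa_j(\ii)\le1-V_j/5$. By \eqref{eq:Xi}, $|\Xi(\ii)|\le e^{1-V/6}$. Combine this with (a).
\end{proof}

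\begin{proof}[Proof of Proposition~\ref{prop:lowrank}]
Use orthonormal coordinates in $E_0$, and let $\eta=e^{-2K^2}$. For $y$ in the grid $\eta\mathbb Z^{\dim E_0}$, let $\rho_y(t)=\prod_i\sigma(1-|t_i-y_i|/\eta)$. These functions form a partition of unity. Define
\[
\tilde a(x)=\sum_{\|y\|_\infty\le K^2+1}\rho_y(P_0x)\,e^{\ii H(y,x)}.
\]
We have $|\tilde a|\le1$ everywhere, and $|a-\tilde a|\le e^{2K}\sqrt K\eta$ when $\|P_0x\|_\infty\le K^2$. For $x=X+U$, the last condition fails with probability at most $2Ke^{-K^4/4}$. Thus $|\langle f_A,a-\tilde a\rangle|\le e^{-K^2}/2$.

The function $\sigma(1-|t|)$ is the characteristic function of a probability measure. So $\rho_y(P_0x)$ is an average of linear phases $e^{\ii\langle v,x\rangle}$, multiplied by constants of modulus one. By Proposition~\ref{prop:core}, each term of $\tilde a$ has correlation at most $8e^{-K^4}$ with $f_A$. There are at most $(3K^2/\eta)^K\le e^{3K^3}$ terms, so $|\langle f_A,\tilde a\rangle|\le e^{-K^2}/2$.
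\end{proof}

\section{Proofs of Section~\ref{sec:lazy}}\label{app:lazy}

\begin{proof}[Proof of Lemma~\ref{lem:lazy}]
Put $\tau=d^{-\delta}$. The spherical cap bound $\mathbb P(|\langle w_i,w_j\rangle|>t)\le2e^{-dt^2/2}$ shows that, with the stated probability, $|\langle w_i,w_j\rangle|\le\tau/4$ for all $i\ne j$. On this event, the lines $E_j$ spanned by $w_j'=w_j+\Delta_j$ have pairwise cosines at most $(3\tau/4+\tau^2/16)/(1-\tau/4)^2\le\tau$.

Let $E$ be the span of the $v_j$, of dimension $b\le K/3$. Call $j$ exceptional if $\operatorname{dist}(w_j',E)<\|w_j'\|/2$. Take any $2b+1\le K$ of the unit vectors $w_j'/\|w_j'\|$. Their Gram matrix has norm at most $1+K\tau$, so their squared projections onto $E$ sum to at most $b(1+K\tau)<\frac34(2b+1)$. Hence at most $2b$ indices are exceptional.

Write $\theta_j=w_j'+v_j$. Let $E_0$ be a nonzero subspace of dimension at most $K$ that contains $E$ and all exceptional $\theta_j$. For exceptional $j$, use the decomposition $v=\theta_j$, $w=0$. For every other $j$ we have $\|\theta_j\|\ge\|w_j'\|/2$, and so $\|v_j\|\le3\|\theta_j\|$. In this case use $v=v_j$, $w=w_j'$.
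\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:junta}]
Extend each $\tilde\beta_c$ from $[-d,d]$ to a $4d$-periodic function by reflection. Its Fej\'er mean of order $N$ takes values in $[0,1]$, has coefficients bounded by $1$, and has uniform error $O(d\log N/(rN))$. Choose $N=d^{O(q)}$ so that this error is at most $d^{-q}/(16q)$.

Substitute these means for the bits in $Q$. On $\mathcal G$, the value of the resulting function at $X+U$ is within $1/16$ of $Q(X)$. This function is a sum of $d^{O(q^2)}$ sinusoids with bounded amplitudes and frequencies $d^{O(q)}$. Each sinusoid depends on one linear form in at most $q$ coordinates. Replace each by a piecewise linear interpolant with $d^{O(q^2)}$ nodes, so that the total additional error on $[-d,d]^d$ is at most $1/16$. This gives a two-layer network $g$ with $|g(X+U)-Q(X)|\le1/8$ on $\mathcal G$.

Finally, compose $g$ with the $2$-Lipschitz piecewise linear function that equals $(-1)^j$ at $j=0,\dots,d^q$ and is constant outside $[0,d^q]$.
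\end{proof}

\end{document}
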